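# A Polynomial-Time Black-Box Algorithm for Globally Pseudomonotone Rational Equilibrium Problems of Arbitrary Degree on Polytopes, with Upper and Lower Bounds for the Bilevel Problem

Claude

*Autonomous unpublished manuscript*

We study equilibrium problems on a rational polytope in $\mathbb R^n$. The bifunction is pseudomonotone on the whole space and convex in its second variable, and its diagonal gradient is a positive function times an integer polynomial map of degree $d$. We compute the solution nearest to a given point, to within distance $\varepsilon$, in time polynomial in $n$, $d$, the number of constraints, the bit lengths of the coefficients and of the point, and $\log(1/\varepsilon)$. The algorithm sees only the direction of the gradient. It rests on an error bound with exponent $1/(120d^2)$ and a constant of polynomial bit length; with such a constant, the order $d^{-2}$ is optimal. When both levels of a bilevel problem are of this kind, a second algorithm converges R-linearly to the nearest bilevel solution, with a problem-dependent constant. It comes within distance $\varepsilon$ of the solution set in polynomial time if the upper polynomial map is a gradient. For a linear skew upper level, every deterministic black-box algorithm needs exponential time in the worst case.

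## 1. Introduction

Write $H=\mathbb R^n$, and take a closed convex set $C\subset H$ and a bifunction $g:H\times H\to\mathbb R$ that vanishes on the diagonal. The equilibrium problem [1] asks for a point of
$$S=EP(g,C)=\{x\in C:\ g(x,y)\ge0\ \ \forall y\in C\}.\tag{1}$$
For $g(x,y)=\langle P(x),y-x\rangle$ this is a variational inequality, whose solution set we write as $VI(P,C)$. Given a second bifunction $f$, the bilevel equilibrium problem asks for a point of
$$\Omega=EP(f,S).\tag{2}$$

Moudafi [2] studied a proximal method for (2). The extragradient methods in [3, 4] converge strongly when $f$ is strongly monotone. For bilevel minimization, Boţ et al. [5] obtain weak convergence under growth conditions on the lower level. In 2022, Li [6] proposed two algorithms for the case in which $f$ and $g$ are only pseudomonotone, but on the whole space, and asked how to obtain strong convergence without further assumptions. Example 3 below shows that the first of these algorithms can cycle in the plane, contrary to [6, Theorem 1].

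The difficulty in (2) is that the upper level depends on the exact set $S$. A point that nearly satisfies (1) may be far from $S$, and the two kinds of approximation can differ greatly in complexity [7]. Even for smooth convex data, zero-respecting first-order methods cannot approximate the bilevel optimal value in any prescribed number of steps [8].

Two recent results are closest to ours. Anagnostides et al. [9] find a point with a small variational inequality residual in polynomial time under the Minty condition. Slot et al. [10] approximate, in polynomial time, the minimum value of an explicitly given convex polynomial of arbitrary degree over a polyhedron. Passing from residuals or values to distances requires an error bound. Such bounds have been studied for convex polynomials [11], but the general bounds for polynomial systems and complementarity problems [12, 13] have exponents that decrease exponentially with $n$.

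In this paper, we show that the whole-space hypothesis of [6] removes this difficulty for rational bifunctions on polytopes. The degree $d$ is part of the input. The underlying polynomial map may therefore have exponentially many coefficients, and our algorithms never read them. Under conditions (A1)–(A4) of Section 3, we prove the following.

- There is an error bound with exponent $1/(120d^2)$ and a constant of polynomial bit length (Theorem 1). For constants of this size, the order of the exponent is optimal (Example 1).
- The projection onto $S$ can be approximated in distance in polynomial time (Theorem 2).
- An algorithm for (2) converges R-linearly to the solution nearest to a given point. It approximates $\Omega$ in polynomial time when the upper polynomial map is a gradient (Theorem 3). No deterministic black-box algorithm does so for general upper levels (Example 2).

The main new tool is a quantitative statement about pseudomonotone polynomial maps of the plane (Lemma 6). That degeneracy along one line can force degeneracy everywhere is known for quasiconvex polynomials [14], and a local-to-global principle is combined with rational linear algebra in [10]. From [9] we borrow the idea of obtaining a strict ellipsoid cut after a short step. Our acceptance test is a form of Goldstein's stationarity [15].

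## 2. Preliminaries

The metric projection onto a closed convex set $X$ is denoted by $\operatorname{pr}_X$. The *direction* of a vector $c$ is $c/\|c\|$, or $0$ if $c=0$.

Let $L\ge n$ be a size parameter. We write $a\lesssim b$ if $a\le 2^{\operatorname{poly}(L)}b$. A rational vector or linear inequality is *short* if its binary length is at most $\operatorname{poly}(L)$. These polynomials are universal, so an algorithm may use them.

**Definition 1.** A bifunction $g$ is pseudomonotone on $H$ if $g(x,y)\ge0$ implies $g(y,x)\le0$ for all $x,y\in H$. A map $P:H\to H$ is pseudomonotone if
$$\langle P(x),y-x\rangle\ge0\ \Longrightarrow\ \langle P(y),y-x\rangle\ge0,\qquad\forall x,y\in H.\tag{3}$$
Its dual gap function on a compact set $X$ is $\Phi_{P,X}(x)=\max_{y\in X}\langle P(y),x-y\rangle$.

**Lemma 1** (see [16]). *Let $P$ be continuous and pseudomonotone, and let $X\neq\emptyset$ be compact and convex. Then $VI(P,X)$ is nonempty, compact and convex, and it equals $\{x\in X:\Phi_{P,X}(x)=0\}$.*

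The next lemma collects Hoffman's bound and standard consequences of Farkas' lemma and Cramer's rule.

**Lemma 2** (see [17, Chapter 10]). *Let $D\subset H$ be defined by any finite number of short inequalities, and let $e(x)\ge0$ be their largest violation at $x$.*

*(i) If $D=\emptyset$, then $e(x)\gtrsim1$ for all $x$.*

*(ii) If $D\ne\emptyset$, then $\operatorname{dist}(x,D)\lesssim e(x)$. Moreover, $D$ is the convex hull of finitely many short points plus a cone generated by finitely many short vectors.*

**Lemma 3.** *Let $p(s)=\sum_{j=0}^dp_js^j$ have coefficients in a Euclidean space.*

*(i) For compact intervals $J\subset J'$ of positive length,*
$$\max_{J'}\|p\|\le\Big(\frac{4|J'|}{|J|}\Big)^d\max_J\|p\|,\qquad \max_J\|p'\|\le\frac{2d^2}{|J|}\max_J\|p\|.$$

*(ii) If $p\ne0$ and $0<\kappa\le1/2$, there are $s\in[\kappa^{2d+1},\kappa]$ and $k$ with $p_k\ne0$ such that*
$$\|p(\pm s)-(\pm s)^kp_k\|\le4\kappa s^k\|p_k\|.$$

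*Proof.* Part (i) consists of the Remez and Markov inequalities [18], applied to $\langle p,c\rangle$ for unit vectors $c$.

For (ii), the largest index that maximizes $\|p_j\|s^j$ is nondecreasing in $s>0$. It therefore takes the same value $k$ at two consecutive points among $1,\kappa^2,\dots,\kappa^{2d+2}$. At their geometric mean $s$, we have $\|p_j\|s^j\le\kappa^{|j-k|}\|p_k\|s^k$ for every $j$. Sum over $j\ne k$. □

**Lemma 4** (see [19, Theorem 3.2.1]). *For $R\ge1$ and $0<\gamma<1$, there is a deterministic procedure that proposes rational points $z_j$ with $\|z_j\|\le2R$ and receives a rational answer $c_j$, $\|c_j\|\le2$, to each. Whatever the answers are, every $z^*$ with $\|z^*\|\le R$ satisfies*
$$\langle c_j,z_j-z^*\rangle<\gamma\quad\text{for some }j.\tag{4}$$
*The number and lengths of the proposals are polynomial in $n$ and $\log(R/\gamma)$. The running time is polynomial in these quantities and the lengths of the answers.*

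This is the central-cut ellipsoid method, stopped at once if an answer is zero. If (4) failed, the ball of radius $\gamma/2$ about $z^*$ would survive every cut, contradicting the decrease of volume.

We also use an elementary estimate. Let $p=\operatorname{pr}_Xx_0$ and $\Delta=\|x_0-p\|$. Since $\langle x_0-p,x-p\rangle\le\Delta\operatorname{dist}(x,X)$, expanding $\|x-x_0\|^2$ gives
$$\|x-x_0\|\le\Delta+\rho\ \Longrightarrow\ \|x-p\|^2\le\rho^2+2\Delta\big(\rho+\operatorname{dist}(x,X)\big).\tag{5}$$

## 3. Main Results

Let $d,\tau\ge1$ be integers. We assume the following.

**(A1)** Both $f$ and $g$ are pseudomonotone on all of $H=\mathbb R^n$.

**(A2)** For each $x\in H$, the functions $f(x,\cdot)$ and $g(x,\cdot)$ are convex, vanish at $x$, and are differentiable at $x$.

**(A3)** We have $\nabla_2g(x,x)=\omega_g(x)P(x)$ and $\nabla_2f(x,x)=\omega_f(x)Q(x)$. Here $\omega_g,\omega_f$ are arbitrary positive functions, and $P,Q$ are polynomial maps of degree at most $d$ with integer coefficients bounded by $2^\tau$ in absolute value.

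**(A4)** The set $C=\{x:\langle a_i,x\rangle\le b_i,\ 1\le i\le m\}$ is nonempty and bounded, with integer data bounded by $2^\tau$ in absolute value.

Put $L=n+m+d+\tau$. An algorithm is given $C$, $d$ and $\tau$. It may ask for any number of binary digits of the direction of $\nabla_2g(x,x)$ or $\nabla_2f(x,x)$ at a rational point $x$. Time is counted in bit operations, including the writing of queries and the reading of answers. Theorems 1 and 2 do not involve $f$.

**Remark 1.** By convexity, $g(x,y)\ge\omega_g(x)\langle P(x),y-x\rangle$. Hence (A1) implies (3). The first-order optimality condition gives $EP(g,X)=VI(P,X)$ for every convex $X$. The same facts hold for $f$ and $Q$, so $S$ and $\Omega$ are nonempty, compact and convex.

If $g=p/q$ with integer polynomials $p,q$ and $q>0$, then $\nabla_2g(x,x)=\nabla_2p(x,x)/q(x,x)$. Thus (A3) covers rational bifunctions with a positive denominator. Finally, $P$, $Q$ and their first two derivatives are $\lesssim1$ on balls of radius $\lesssim1$, and their values at short points are short.

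The first algorithm applies to either level. Let $U$ be $P$ or $Q$, and let $u(x)$ be the direction of $U(x)$.

> **Algorithm 1** (nested ellipsoid method).
>
> **Initialization.** Take a nonempty compact convex set $X\subset C$, a rational point $x_0$, and a negative integer power $\rho$ of $2$. Choose an integer $R$, of polynomial length, with $\|x_0\|\le R$ and $\|x\|\le R-1$ on $C$. Put $h=\rho/(4R)$ and $\gamma=\rho^2/(64R)$. Let $\Pi$ be a routine with rational values such that $\|\Pi z-\operatorname{pr}_Xz\|\le\eta$, where $0\le\eta\le\gamma^2/(2R)$.
>
> Start an outer run of the procedure of Lemma 4. In both outer and inner runs, answer any proposal $z$ with $\|z-\Pi z\|\ge4\gamma$ by the direction of $z-\Pi z$. Treat the remaining proposals as follows.
>
> **Step 1.** For an outer proposal $z$, put $x=\Pi z$ and start a new inner run.
>
> **Step 2.** For each inner proposal $z'$, put $x'=\Pi z'$ and $y_j=x+jh(x'-x)$ for $j=1,2$. If $\langle u(y_j),x-x'\rangle<\rho/2$ for some $j$, answer $z'$ by this $u(y_j)$. Otherwise abandon the inner run, call $y_1$ a *cut point*, answer $z$ by $u(y_1)$, and return to Step 1.
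>
> **Step 3.** If the inner run is completed, *accept* $x$, answer $z$ by the direction of $x-x_0$, and return to Step 1.
>
> **Output.** When the outer run ends, return an accepted point nearest to $x_0$.

**Remark 2.** All directions are rounded with error at most $\gamma/(100R)$. This changes each inner product in the next proof by less than $\gamma/10$. Every estimate there leaves enough room, so we omit these errors. Apart from the cost of $\Pi$, the running time is polynomial in $L$, the length of $x_0$, $\log(1/\rho)$ and the lengths of the values of $\Pi$.

**Lemma 5.** *Put $X_\eta=\{x:\operatorname{dist}(x,X)\le\eta\}$.*

*(i) Algorithm 1 outputs a point $x\in X_\eta$ with $\Phi_{U,X}(x)\lesssim\rho$.*

*(ii) Every cut point lies in $X_\eta$ and has distance at least $\gamma$ from every zero of $U$.*

*(iii) If $z^*\in X_\eta$ satisfies $\langle u(y),z^*-y\rangle\le\gamma$ at all cut points $y$, then the output satisfies $\|x-x_0\|\le\|z^*-x_0\|+\rho$.*

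*Proof.* For $z^*\in X_\eta$, the projection inequality gives
$$\langle z-\Pi z,\Pi z-z^*\rangle\ge-8R\eta\ge-4\gamma^2.$$
So an answer $c$ given because $\|z-\Pi z\|\ge4\gamma$ satisfies $\langle c,z-z^*\rangle\ge3\gamma$. Such an answer never realizes (4).

Let $x$ be accepted and let $z^*\in X$. By (4) for the inner run, some $y=y_j$ satisfies $\|y-x\|\le\rho$ and
$$\langle u(y),x-z^*\rangle=\langle u(y),(x-x')+(x'-z')+(z'-z^*)\rangle<\rho/2+5\gamma<\rho.$$
The point $\tilde z=z^*+2\rho u(y)$ therefore satisfies $\langle U(y),\tilde z-y\rangle\ge0$, and (3) gives $\langle U(\tilde z),\tilde z-y\rangle\ge0$. Replacing $\tilde z$ by $z^*$ and $y$ by $x$ changes this expression by $\lesssim\rho$. Thus every accepted point has $\Phi_{U,X}(x)\lesssim\rho$.

A cut point $y_1$ lies in $X_\eta$ by convexity. It satisfies
$$\langle u(y_1),x-y_1\rangle\ge8\gamma,\qquad\langle u(y_2),y_1-y_2\rangle\ge8\gamma.\tag{6}$$
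If $U(\zeta)=0$, then $\langle u(y_2),y_2-\zeta\rangle\ge0$ by (3). Adding the second inequality of (6) proves (ii).

Let $z^*$ be as in (iii). By (6), the answer at a cut point satisfies $\langle u(y_1),z-z^*\rangle\ge3\gamma$. So in the outer run, (4) is realized at an accepted point $x$, with $c$ the direction of $x-x_0$. Then
$$\|x-x_0\|=\langle c,x-x_0\rangle\le\|z^*-x_0\|+5\gamma,$$
which proves (iii). Finally, every point of the nonempty set $VI(U,X_\eta)$ satisfies the hypothesis of (iii). Hence some point is accepted. □

We now turn small gaps into small distances. The next lemma is the source of the polynomial dependence on $d$.

**Lemma 6.** *Let $V=(V_1,V_2)$ be a pseudomonotone polynomial map of $\mathbb R^2$, with real coefficients and degree at most $d$. Suppose that $\|V(0,s)\|\le1$ and $|\partial_sV_1(0,s)|\le1$ for $|s|\le1$. Let $0<\xi\le2^{-11}$ and $\delta=\xi^{60d^2}$, and assume that*
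$$tV_1(t,s)+sV_2(t,s)\ge0\qquad\text{for }|s|\le\xi t,\tag{7}$$
$$(t-1)V_1(t,s)+sV_2(t,s)\ge-\delta\qquad\text{on }[\tfrac14,\tfrac34]\times[0,\xi].\tag{8}$$
*Then $V_1(0,\cdot)\le\xi$ on $[0,1]$. Moreover, $V_1(0,\cdot)\ge-\xi$ on at least one of $[0,1]$ and $[-1,0]$.*

*Proof.* We may assume that $|V_1(0,s)|>\xi$ for some $|s|\le1$. Put
$$T=\xi^{-2},\qquad\kappa=\xi^4,\qquad\sigma=\kappa^{2d+4},\qquad\lambda=\sigma\xi^{3d+1}=\xi^{11d+17}.$$

*Step 1: flat points.* Call $z'=(t',s')$ *$\theta$-flat* if
$$|t'|\le3T,\qquad|s'|\le\theta,\qquad V_2(z')\ne0,\qquad|V_1(z')|\le\theta|V_2(z')|.$$
Call it *upward* or *downward* according to the sign of $V_2(z')$.

Let $z=(t,s)$ with $0\le t\le T$. Suppose that $s\ge5T\theta$ if $z'$ is upward, and $s\le-5T\theta$ if it is downward. Then $\langle V(z'),z-z'\rangle\ge0$, so (3) gives
$$(t-t')V_1(z)+sV_2(z)\ge-\theta|V_2(z)|.\tag{9}$$

Take $t=0$ and $\theta=\kappa$. An upward $\kappa$-flat point with $t'\ge T$ gives $V_1(0,s)\le2/T$ on $[5T\kappa,1]$. The derivative bound then gives $V_1(0,s)\le7\xi^2\le\xi$ on $[0,1]$. In the same way, any $\kappa$-flat point with $t'\le-T$ gives the second conclusion. It remains to find these two points.

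*Step 2: three $\sigma$-flat points.* Let $\mu$ be the maximum of $\|V\|$ on $[\frac14,\frac34]\times[\lambda/2,\lambda]$, attained at $z_0=(t_0,s_0)$. Applying Lemma 3(i) in each variable gives $\mu\ge\xi(\lambda/128)^d$. Consequently,
$$\lambda\mu/8\ge\xi^{11d^2+29d+19}\ge\delta.$$
For $t\in[\frac14,\frac34]$, use (7) if $V_1(t,s_0)\le0$ and (8) otherwise. This yields
$$|V_1(t,s_0)|\le4\big(s_0V_2(t,s_0)+\delta\big)\le5\lambda\mu.\tag{10}$$
In particular $|V_2(z_0)|\ge\mu/2$. Since the middle term of (10) is nonnegative, $V_2(z_0)\ge\mu/2$. So $z_0$ is upward and $\sigma$-flat.

By Lemma 3(i), $|V_1(t,s_0)|\le5\lambda\mu(48T)^d$ for $|t|\le3T$. By the same lemma, there are $t_+\in[2T,3T]$ and $t_-\in[-3T,-2T]$ with $|V_2(t_\pm,s_0)|\ge24^{-d}\mu/2$. As $10\lambda(1152T)^d\le\sigma$, both points $z_\pm=(t_\pm,s_0)$ are $\sigma$-flat.

The point $z_-$ proves the second conclusion. If $z_+$ is upward, it proves the first. Assume from now on that $z_+$ is downward.

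*Step 3: comparison across the axis.* Consider
$$p(s)=\big(TV_1(T,s),\ sV_2(T,s)\big),$$
which has degree at most $d+1$. It is not zero. Otherwise $V(T,\cdot)=0$, and (3) would give $\langle V(z_0),z_0-(T,s)\rangle\ge0$ for all $s$, contradicting $V_2(z_0)\ne0$.

Choose $s\in[\kappa^{2d+3},\kappa]$ and $k$ by Lemma 3(ii), and write
$$(\alpha,\beta)=\frac{p(s)}{s^k\|p_k\|},\qquad(\alpha',\beta')=\frac{p(-s)}{s^k\|p_k\|}.$$
Both vectors have norm within $4\kappa$ of $1$, and $(\alpha',\beta')$ is within $8\kappa$ of $(-1)^k(\alpha,\beta)$. By (7),
$$\alpha+\beta\ge0,\qquad\alpha'+\beta'\ge0.\tag{11}$$
We have $\sigma/s\le\kappa$ and $5T\sigma\le s$. Thus (9) applies to $z_0$ at $(T,s)$ and to $z_+$ at $(T,-s)$:
$$(1-t_0/T)\alpha+\beta\ge-2\kappa,\qquad(1-t_+/T)\alpha'+\beta'\ge-2\kappa.\tag{12}$$

We claim that $\beta\ge|\alpha|-\xi$. For $\alpha\le0$ this follows from (11). Let $\alpha>0$.

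- If $k$ is even, the second inequality of (12) gives $\beta\ge(t_+/T-1)\alpha-26\kappa\ge\alpha-\xi$.
- If $k$ is odd, the second inequality of (11) gives $\alpha+\beta\le12\kappa$. The first inequality of (12) then gives $\alpha\le56T\kappa=56\xi^2$. Hence $\beta\ge-\alpha\ge\alpha-\xi$.

Since $\|(\alpha,\beta)\|\ge1-4\kappa$, the claim implies $\beta\ge1/2$ and $|\alpha|\le2\beta$. That is, $V_2(T,s)>0$ and $T|V_1(T,s)|\le2sV_2(T,s)$. So $(T,s)$ is upward and $\kappa$-flat, as required. □

**Lemma 7.** *Let $q=\langle P(\cdot),v\rangle$ vanish on the line $a+\mathbb Rv$, but not on all of $H$. Then $P$ does not vanish identically on this line, and there is $c\ne0$ with $c\perp v$ such that*
$$q(z)\le0\ \text{ if }\langle c,z-a\rangle\le0,\qquad q(z)\ge0\ \text{ if }\langle c,z-a\rangle\ge0.\tag{13}$$
*If $P(a)\ne0$, one can take $c=\nabla q(a)=P'(a)^{\mathsf T}v$.*

*Proof.* The polynomial $p(t)=P(a+tv)$ is orthogonal to $v$. By (3),
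$$\langle p(t),z-a\rangle\ge0\ \Longrightarrow\ \langle P(z),z-a\rangle\ge tq(z).\tag{14}$$
If $p=0$, this forces $q=0$. So $p$ has a leading term $-ct^k$ with $0\ne c\perp v$.

Letting $t\to+\infty$ in (14) gives $q\le0$ where $\langle c,z-a\rangle<0$. If $k$ were even, letting $t\to-\infty$ would give $q=0$ on this open half-space, hence everywhere. So $k$ is odd, and letting $t\to-\infty$ gives $q\ge0$ on the opposite half-space. This proves (13). It also shows that $\nabla q(a)$ is a nonnegative multiple of $c$.

Suppose that $P(a)\ne0$, and choose $w$ orthogonal neither to $c$ nor to $P(a)$. The polynomial $\langle p(t),w\rangle$ has odd degree, so it has a real root $t_0$. By (14),
$$s\langle P(a+sw),w\rangle\ge t_0\,q(a+sw)\qquad\text{for all }s\in\mathbb R,$$
with equality at $s=0$. Differentiating there gives $t_0\langle\nabla q(a),w\rangle=\langle P(a),w\rangle\ne0$. Hence $\nabla q(a)\ne0$. □

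**Lemma 8.** *There is $\xi_0\gtrsim1$ with the following property. Let $x^*\in S$, $x\in C$, $0<\xi\le\xi_0$ and $\Phi_{P,C}(x)\le\xi^{60d^2}$. Then there is a cone $\mathcal D$, defined by finitely many short homogeneous inequalities, such that:*

*(i) $\operatorname{dist}(x-x^*,\mathcal D)\lesssim\xi^{1/2}$;*

*(ii) for each $v'\in\mathcal D$, we have $x^*+tv'\in S$ for all sufficiently small $t>0$.*

*Proof.* *Step 1: construction of $\mathcal D$.* Put $v=x-x^*$ and $r_i(z)=b_i-\langle a_i,z\rangle$. Fix $W\lesssim1$ such that the points of $C$, and the grid points and generators chosen below, have norm at most $W/3$. This can be done in advance, because Lemma 2 bounds them uniformly over all index sets. Define
$$I=\{i:r_i(x^*)+r_i(x)\le4W\|a_i\|\xi\},\qquad J=\{i:r_i(x^*)=0\}.$$
If $\xi_0$ is small enough, Lemma 2 gives $y\in C$ with $r_i(y)=0$ for $i\in I\cup J$ and $\|y-x^*\|\lesssim\xi$.

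Let $E=\{z:r_i(z)=0,\ i\in I\}$, with direction space $E_0$. Choose a short point of $E$ and a short basis of $E_0$. Let $\Gamma\subset E$ be the grid of points whose coordinates in this frame lie in $\{0,\dots,d\}$. Its points are short, and a polynomial of degree at most $d$ that vanishes on $\Gamma$ vanishes on $E$.

Consider the cones
$$\begin{aligned}\mathcal T&=\{w:\langle a_i,w\rangle\le0,\ i\in J\},\\ \mathcal K&=\{w\in\mathcal T:\langle P(x^*),w\rangle=0\},\\ \mathcal K'&=\{w\in\mathcal K:\langle a_i,w\rangle\le0,\ i\in I\}.\end{aligned}$$
Since $x^*\in S$, the functional $\langle P(x^*),\cdot\rangle$ is nonnegative on $\mathcal T$. Thus $\mathcal K$ is a face of $\mathcal T$, obtained by turning some of its inequalities into equations. Therefore $\mathcal K'$ has a finite set $\Lambda$ of short generators, even though $x^*$ may be irrational. Set
$$\mathcal D=\{v'\in\mathcal T\cap E_0:\ \langle P(z),v'\rangle=0,\ \ \langle P'(z)w_1,v'\rangle\le0\quad\forall z\in\Gamma,\ \forall w_1\in\Lambda\}.\tag{15}$$

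*Step 2: proof of (i).* Let $z\in\Gamma$. Take either $w=\pm(z-y)$, or $w=z-y+\theta w_1$ with $w_1\in\Lambda$ and $0\le\theta\le1$. Define
$$V(t,s)=M^{-1}\big(\langle P(x^*+tv+sw),v\rangle,\ \langle P(x^*+tv+sw),w\rangle\big),$$
where $1\le M\lesssim1$ ensures the normalization in Lemma 6. This map is pseudomonotone.

For $t\in[\frac14,\frac34]$ and $0\le s\le\xi$, the point $x^*+tv+sw$ lies in $C$. Indeed, the constraints outside $I$ have enough slack, and $\langle a_i,w\rangle\le0$ for $i\in I$. This gives (8).

Similarly, $x^*+v/2+s(z-y)\in C$ for $|s|\le\xi$. Since $\langle P(x^*),w_1\rangle=0$, homogeneity gives $\langle P(x^*),tv+sw\rangle\ge0$ whenever $|s|\le\xi t$. Now (3) gives (7).

Apply Lemma 6 with both signs in $w=\pm(z-y)$. We obtain $|V_1(0,\cdot)|\le\xi$ on one half of $[-1,1]$, and hence $|V_1(0,\cdot)|\le8^d\xi$ on the whole interval. Apply it also with $w=z-y+\theta w_1$, to obtain $V_1(0,1)\le\xi$. Since $\|x^*-y\|\lesssim\xi$, these bounds give
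$$|\langle P(z),v\rangle|\lesssim\xi,\qquad\langle P(z+\theta w_1),v\rangle\lesssim\xi.$$
Taylor's formula with $\theta=\xi^{1/2}$ yields $\langle P'(z)w_1,v\rangle\lesssim\xi^{1/2}$. In addition, $v\in\mathcal T$ and $|\langle a_i,v\rangle|\lesssim\xi$ for $i\in I$. So $v$ violates each condition in (15) by $\lesssim\xi^{1/2}$, and Lemma 2 proves (i).

*Step 3: a sign condition.* Let $v'\in\mathcal D$ and $q=\langle P(\cdot),v'\rangle$. Then $q$ vanishes on $E$. We claim that
$$q\le0\quad\text{on }x^*+\mathcal K.\tag{16}$$
We may assume that $q\ne0$. By Lemma 7, $P$ does not vanish identically on $E$, so $P(a)\ne0$ for some $a\in\Gamma$. Then (13) holds with $c=\nabla q(a)$. The affine function $\ell(z)=\langle c,z-a\rangle$ vanishes on $E$. By (15), $\langle c,w\rangle\le0$ for all $w\in\mathcal K'$.

Put $w^*=x^*-y$. We have $\langle a_i,w^*\rangle=0$ for $i\in J$ and $\langle a_i,w^*\rangle<0$ for $i\in I\setminus J$. As $\pm w^*\in\mathcal T$, it follows that $w^*\in\mathcal K'$. Hence $\ell(x^*)=\langle c,w^*\rangle\le0$.

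Suppose that $\ell(x^*)<0$. Then $q\le0$ on a neighborhood of the line $x^*+\mathbb Rv'$. But $v'\in\mathcal T$ and (3) give $q(x^*+tv')\ge0$ for $t>0$, so $q$ vanishes on this line. Lemma 7, applied at $x^*$, gives $q\ge0$ on a half-space whose boundary contains $x^*$. Thus $q$ vanishes on an open set, a contradiction.

Therefore $\ell(x^*)=\langle c,w^*\rangle=0$. For $w\in\mathcal K$, we have $w+\theta w^*\in\mathcal K'$ when $\theta$ is large. So $\ell(x^*+w)=\langle c,w\rangle\le0$, and (13) proves (16).

*Step 4: proof of (ii).* From $q(x^*)\le0$ and $v'\in\mathcal T$, we get $v'\in\mathcal K$. Put $x_t=x^*+tv'$. For $w\in\mathcal K$ and $t,s\ge0$, pseudomonotonicity gives
$$tq(x_t+sw)+s\langle P(x_t+sw),w\rangle\ge0.$$
The first term is nonpositive by (16). Taking $s=0$ shows that $q(x_t)=0$. Dropping the first term, dividing by $s$ and letting $s\downarrow0$ shows that $\langle P(x_t),w\rangle\ge0$.

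Fix finitely many generators of $\mathcal T$. Those outside $\mathcal K$ satisfy $\langle P(x^*),w\rangle>0$, and this persists at $x_t$ for small $t$. For such $t$, we have $x_t\in C$ and
$$\langle P(x_t),z-x_t\rangle=\langle P(x_t),z-x^*\rangle\ge0,\qquad\forall z\in C.$$
Thus $x_t\in S$. □

**Theorem 1.** *Under (A1)–(A4),*
$$\operatorname{dist}(x,S)\le2^{\operatorname{poly}(L)}\,\Phi_{P,C}(x)^{1/(120d^2)},\qquad\forall x\in C.\tag{17}$$

*Proof.* Put $\xi=\Phi_{P,C}(x)^{1/(60d^2)}$. If $\xi=0$, use Lemma 1. If $\xi>\xi_0$, use $\operatorname{diam}C\lesssim1$. Otherwise apply Lemma 8 with $x^*=\operatorname{pr}_Sx$. Part (ii) and the projection inequality give $\langle x-x^*,v'\rangle\le0$ for all $v'\in\mathcal D$. Hence
$$\|x-x^*\|\le\operatorname{dist}(x-x^*,\mathcal D)\lesssim\xi^{1/2}.\qquad\square$$

**Theorem 2.** *Assume (A1)–(A4). Given a rational $x_0$ and $0<\varepsilon<1$, one can compute $x\in C$ with*
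$$\|x-\operatorname{pr}_Sx_0\|\le\varepsilon$$
*in deterministic time polynomial in $n$, $m$, $d$, $\tau$, the length of $x_0$ and $\log(1/\varepsilon)$.*

*Proof.* Run Algorithm 1 with $U=P$, $X=C$ and $\eta=0$. Exact projection onto $C$ takes polynomial time [20]. All cut points lie in $C$, so $z^*=\operatorname{pr}_Sx_0$ satisfies the hypothesis of Lemma 5(iii). Lemma 5, Theorem 1 and (5) give
$$\|x-z^*\|^2\lesssim R\rho^{1/(120d^2)}.$$
It therefore suffices to take $\log(1/\rho)$ of order $d^2\big(\operatorname{poly}(L)+\log(R/\varepsilon)\big)$. □

**Remark 3.** Theorem 2 extends to an unbounded polyhedron with $S\ne\emptyset$, with a time bound that is also polynomial in $\log(2+\|\operatorname{pr}_Sx_0\|)$.

To see this, let $S_r=VI(P,C\cap[-r,r]^n)$. If some $x^*\in S_r$ lies in the open cube, then $S_r=S\cap[-r,r]^n$. Indeed, each $x\in S_r$ has $\langle P(x),x^*-x\rangle=0$. Testing at $x^*+t(z-x^*)$ for small $t>0$ then gives $\langle P(x),z-x\rangle\ge0$ for all $z\in C$.

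Now approximate $\operatorname{pr}_{S_r}x_0$ for $r=2,4,8,\dots$, skipping empty intersections, until the result lies in $[1-r,r-1]^n$. At that stage $\operatorname{pr}_{S_r}x_0$ lies in the open cube, so it equals $\operatorname{pr}_Sx_0$ by convexity. The test succeeds once $r\ge\|\operatorname{pr}_Sx_0\|+2$.

Theorem 2 makes $S$ available as a constraint set. This gives the second algorithm.

> **Algorithm 2** (bilevel method).
>
> **Initialization.** Choose a rational $x_0$, and choose $R$ as in Algorithm 1. Put $k=1$.
>
> **Step 1.** Set $\rho=2^{-k^2}$, $\gamma=\rho^2/(64R)$ and $\eta=2^{-k^3}\gamma^2/(2R)$.
>
> **Step 2.** Run Algorithm 1 with $U=Q$ and $X=S$, implementing $\Pi$ by Theorem 2 with accuracy $\eta$. Call the output $x_k$.
>
> **Step 3.** Increase $k$ by one and return to Step 1.

**Theorem 3.** *Assume (A1)–(A4). The point $x_k$ is computed in time polynomial in $L$, the length of $x_0$ and $k$. It has the following properties.*

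*(i) $\operatorname{dist}(x_k,S)\le2^{-k^2}$ and $\Phi_{Q,S}(x_k)\lesssim2^{-k^2}$.*

*(ii) Suppose that $Q$ is a gradient, or that $Q$ is strongly pseudomonotone on $C$ in the sense that*
$$\langle Q(x),y-x\rangle\ge0\ \Longrightarrow\ \langle Q(y),y-x\rangle\ge2^{-\tau}\|y-x\|^2,\qquad\forall x,y\in C.$$
*Then $\operatorname{dist}(x_k,\Omega)\lesssim2^{-k^2/(d+1)}$. In particular, a point within distance $\varepsilon$ of $\Omega$ is found in time polynomial in $L$, the length of $x_0$ and $\log(1/\varepsilon)$.*

*(iii) Without either hypothesis of (ii), there is a constant $K$, depending on the problem and on $x_0$, such that*
$$\|x_k-\operatorname{pr}_\Omega x_0\|\le K2^{-k},\qquad\forall k\ge1.$$

*Proof.* The time bound and (i) follow from Theorem 2, Remark 2 and Lemma 5. Put $\bar x=\operatorname{pr}_Sx_k$. Then $\|\bar x-x_k\|\le\rho$ and $\Phi_{Q,S}(\bar x)\lesssim\rho$.

(ii) Let $x^*=\operatorname{pr}_\Omega\bar x$ and $v=\bar x-x^*$. Testing the gap on the segment $[x^*,\bar x]$ gives
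$$0\le\langle Q(x^*+tv),v\rangle\lesssim\rho,\qquad0\le t\le\tfrac12.\tag{18}$$
In the strongly pseudomonotone case, $t=1/2$ gives $\|v\|^2\lesssim\rho$, which suffices.

Now let $Q=\nabla\varphi$ with $\varphi(0)=0$. The polynomial $\varphi$ is pseudoconvex [21]. Hence it is quasiconvex and $\Omega=\operatorname{argmin}_S\varphi$. Put $T=\rho^{-1/(d+1)}$. By (18), Lemma 3(i) and integration, $\varphi(x^*+tv)\lesssim1$ for $|t|\le T$.

For $z\in\{0,\dots,d\}^n$, let $\psi(t)=\varphi(z+tv)$. The point $z+tv$ is the midpoint of $2z-x^*$ and $x^*+2tv$. So quasiconvexity gives $\psi(t)\lesssim1$ for $|t|\le T/2$. It also gives $\psi\ge\psi(0)$ on at least one of the two half-lines. Thus $|\psi|\lesssim1$ on $[0,T/2]$ or on $[-T/2,0]$, and Markov's inequality yields
$$|\langle Q(z),v\rangle|=|\psi'(0)|\lesssim1/T.\tag{19}$$

Since $\Phi_{P,C}(\bar x)=0$, Lemma 8 applies to $x^*$ and $\bar x$ with $\xi=\min\{\xi_0,T^{-2}\}$. Add the short equations $\langle Q(z),v'\rangle=0$, $z\in\{0,\dots,d\}^n$, to the description of its cone $\mathcal D$. By (19) and Lemma 2, this system has a solution $v'$ with $\|v-v'\|\lesssim1/T$.

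The added equations force $\langle Q(\cdot),v'\rangle=0$ on $H$, so $\varphi$ is constant in the direction $v'$. Therefore $x^*+tv'\in\Omega$ for small $t>0$. The projection inequality gives $\langle v,v'\rangle\le0$, and hence $\|v\|\le\|v-v'\|\lesssim\rho^{1/(d+1)}$.

(iii) Constants may now depend on the problem, so the classical Łojasiewicz inequality is enough [22, Corollary 2.6.7]. It states that if two continuous semialgebraic functions on a compact semialgebraic set satisfy $h_1^{-1}(0)\subset h_2^{-1}(0)$, then $|h_2|\le K_1|h_1|^\alpha$ for some $K_1$ and $\alpha\in(0,1]$. The sets $S$ and $\Omega$ are semialgebraic. With $Z=Q^{-1}(0)$ and $\operatorname{dist}(\cdot,\emptyset)=\infty$, we obtain
$$\begin{aligned}\operatorname{dist}(x,\Omega)&\le K_1\Phi_{Q,S}(x)^\alpha&&(x\in S),\\ \min\{1,\operatorname{dist}(y,Z)\}&\le K_1\|Q(y)\|^\alpha&&(\|y\|\le R).\end{aligned}$$

The first inequality gives $\operatorname{dist}(x_k,\Omega)=O(2^{-\alpha k^2})$. By the second and Lemma 5(ii), every cut point $y$ at stage $k$ has $\|Q(y)\|\ge2^{-O(k^2)}$.

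Put $p=\operatorname{pr}_\Omega x_0$. Since $\Phi_{Q,S}(p)=0$ and $\operatorname{dist}(y,S)\le\eta$, we have $\langle Q(y),p-y\rangle\le O(2^{-k^3})$. Thus $\langle u(y),p-y\rangle\le\gamma$ for all cut points once $k$ is large. Lemma 5(iii) and (5) now give $\|x_k-p\|=O(2^{-\alpha k^2/2})$. □

For explicitly given data, the required directions can be computed in polynomial time. We obtain the following statement in the ordinary Turing model.

**Corollary 1.** *Let $p,q$ be integer polynomials with $q>0$ on $\mathbb R^n$, and let $p/q$ be pseudoconvex on $\mathbb R^n$. Let $\varphi$ be an integer polynomial that is pseudoconvex on $\mathbb R^n$. Suppose that these polynomials are given by their nonzero coefficients, with exponents in unary, and let $C$ satisfy (A4). In time polynomial in the input length and $\log(1/\varepsilon)$, one can compute:*

*(i) the minimizer of $p/q$ on $C$ nearest to a given rational point, to within distance $\varepsilon$;*

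*(ii) a point within distance $\varepsilon$ of a minimizer of $\varphi$ over $\operatorname{argmin}_C(p/q)$.*

*Proof.* The maps $P=q\nabla p-p\nabla q$ and $Q=\nabla\varphi$ are pseudomonotone, and their variational inequalities describe the two sets of minimizers [21]. Apply Theorems 2 and 3(ii). □

## 4. Examples

The first two examples show the limits of Theorems 1 and 3. They use a monotone version of the familiar repeated-powering construction (compare [7, 10]). Define $A:\mathbb R^N\to\mathbb R^N$ by
$$A_i(w)=w_i^3+\sum_{j\le i}4^{j-i}w_j-4^{-i}.$$
Its linear part differs from the identity by a matrix of norm at most $1/3$. So $A$ is strongly monotone with modulus $2/3$, and it is $5$-Lipschitz on $[-1,1]^N$. We have $A_{i+1}-A_i/4=w_{i+1}^3+w_{i+1}-w_i^3/4$. Hence the unique zero $w^*$ of $A$ satisfies
$$0<w_1^*<\tfrac14,\qquad0<w_{i+1}^*<(w_i^*)^3.\tag{20}$$

**Example 1** (the order $d^{-2}$ in (17) is optimal). Fix $k\ge1$, let $C=[-1,1]^{N+1}$, and put
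$$P(t,w)=4^{N(2k+1)}\big(\|A(w)\|^2+w_N^2\big)^k\,\big(t^{2k+1},A(w)\big).$$
This is an everywhere positive multiple of a monotone map, so it is pseudomonotone. It has integer coefficients, $d=8k+1$ and $\tau=O(kN)$. Its solution set is $S=\{(0,w^*)\}$.

Take $x=(\varepsilon,w^*)$ with $\varepsilon=(w_N^*)^{1/(k+1)}$. For $y=(t,w)\in C$,
$$\langle(t^{2k+1},A(w)),x-y\rangle\le\varepsilon^{2k+2}-\tfrac23\|w-w^*\|^2.$$
If the left side is positive, then $\|w-w^*\|\le2\varepsilon^{k+1}$, and so $\|A(w)\|^2+w_N^2\le109\,\varepsilon^{2k+2}$. Therefore
$$\operatorname{dist}(x,S)=\varepsilon,\qquad\Phi_{P,C}(x)\le2^{O(kN)}\varepsilon^{2(k+1)^2}.$$
By (20), $\varepsilon$ is doubly exponentially small in $N$. Letting $N\to\infty$ shows that, in degree $d=8k+1$, a bound with constant $2^{\operatorname{poly}(L)}$ must have exponent at most $1/(2(k+1)^2)<32/d^2$.

**Example 2** (a skew upper level requires exponential time). We show that every deterministic black-box algorithm that always finds a point at distance less than $1$ from $\Omega$ needs time at least $2^{cn}$, for an absolute $c>0$ and all large $n$. The instances satisfy (A1)–(A4) with $L=O(n\log n)$.

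Write points as $(w,s,t)\in\mathbb R^{N+2}$, and let $C=[-1,1]^{N+2}$. For a multilinear polynomial $r(w)$ with coefficients in $\{-1,0,1\}$, put
$$\psi_r(w)=\frac{r(w)}{8^N(1+\|w\|^2)^N},\qquad G_r=\big(A(w),\ s-\psi_r(w),\ 0\big),\qquad Q=(0,-t,s).$$
A multilinear monomial divided by $(1+\|w\|^2)^N$ is bounded by $1$ and is $2N$-Lipschitz. So $|\psi_r|<1$ and $\psi_r$ is $1$-Lipschitz. Since $\frac23a^2-ab+b^2$ is positive definite, $G_r$ is monotone, and strongly so in $(w,s)$.

Let $g(x,y)=\langle G_r(x),y-x\rangle$ and $f(x,y)=\langle Q(x),y-x\rangle$. Clearing denominators gives (A3) with $d=2N+3$ and $\tau=O(N\log N)$, uniformly in $r$. We have
$$S=\{w^*\}\times\{\psi_r(w^*)\}\times[-1,1].$$
If $r(w^*)\ne0$, the unique point of $\Omega$ has $t=-\operatorname{sign}r(w^*)$.

In fact, $r(w^*)\ne0$ whenever $r\ne0$. To see this, order the monomials $\prod_{i\in B}w_i$ by $\sum_{i\in B}2^i$. At $w^*$, the ratio of consecutive monomials has the form $w_j^*/(w_1^*\cdots w_{j-1}^*)$, which is less than $1/4$ by (20). So the first nonzero term of $r$ dominates the sum of the others.

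Run the algorithm with $r=0$, and suppose that it stops in time $T$. It queries at most $T$ points, each of length at most $T$. At one such point, the multilinear polynomials with coefficients in $\{0,1\}$ take at most $2^{O(T)}$ different values, as one sees by clearing denominators. There are $2^{2^N}$ such polynomials.

If $T\le c'2^{N/2}$ for a small absolute $c'$, two of them agree at all queried points. Let $r\ne0$ be their difference. The algorithm receives the same answers for $G_0$, $G_r$ and $G_{-r}$, so it returns the same point. But the bilevel solutions for $G_r$ and $G_{-r}$ are at least distance $2$ apart, a contradiction.

In particular, the constant $K$ in Theorem 3(iii) cannot be bounded by $2^{\operatorname{poly}(L)}$ in general, even for $x_0=0$.

**Example 3** (Algorithm 1 of [6] can cycle). Let $C=[-2,2]^2$, $g(x,y)=\langle x,y-x\rangle$ and $f(x,y)=\langle e_1,y-x\rangle$. Then $\Omega=\{0\}$, and the hypotheses of [6, Theorem 1] hold with $\beta=1/2$ and $\lambda=2$. The iteration of [6] becomes
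$$x_{k+1}=y_k,\qquad y_{k+1}=\operatorname{pr}_{T_k}(x_{k+1}-2e_1),\qquad T_k=\{z:\langle z,x_k\rangle\le\tfrac78\|x_k\|^2\}.$$
Put $a=1/\sqrt{15}$, $x_0=(-2,2a)$ and $y_0=x_1=(-1,-a)$. Then $x_2=(-2,-2a)$ and $x_3=(-1,a)$. Indeed, these points lie on the boundaries of $T_0$ and $T_1$, respectively, and
$$x_1-2e_1-x_2=\tfrac12x_0,\qquad x_2-2e_1-x_3=3x_1.$$
By reflection in the first axis, the sequence has period four. The proof in [6] fails at its inequality (56), which uses $f(y_k,x^*)\le0$ although $y_k$ need not belong to $S$.

## 5. Conclusion

For rational bifunctions on polytopes that satisfy (A1)–(A4), the exact solution set can be approximated in distance in time polynomial in both the dimension and the degree, using gradient directions alone. This yields a strongly convergent bilevel method for this class. The method runs in polynomial time when the upper polynomial map is a gradient, whereas a linear rotation at the upper level forces exponential deterministic black-box time.

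These results are finite-dimensional, so they answer the question of [6] only for the class considered here. For unbounded polyhedra, our time bound depends on the size of the solution. We leave open whether that size is polynomially bounded for explicitly given pseudomonotone maps of arbitrary degree.
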